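# AN EXACT ENVELOPE CONDITION FOR THE LAW OF THE ITERATED LOGARITHM AND INVARIANCE PRINCIPLE FOR M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider M-estimators based on i.i.d. observations, with an expected score that has a nonsingular derivative at its zero $\theta_0$. Assume either Huber's first-moment condition or, subject to measurability, the conclusion in probability of his linearization lemma. Then the estimating equation can be linearized almost surely if and only if the increments of the score from $\theta_0$ are bounded by $L(x)|\theta-\theta_0|+G(x)$, with $EL<\infty$ and $E(G^2/\log\log G)<\infty$. When the score has finite variance at $\theta_0$, this gives the law of the iterated logarithm for strongly consistent roots, and no weaker condition on the envelope does so. For power-moment conditions on the oscillation of the score, we find the exact range of exponents that guarantees the law and, when the expected score is smooth, the best possible remainder in the Bahadur representation.

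*Mathematics Subject Classification.* Primary 62F12, 60F15; Secondary 60F17, 62F35.

*Key words and phrases.* Bahadur representation, envelope, integral test, law of the iterated logarithm, M-estimator.

## 1. Introduction

For sums of independent and identically distributed (i.i.d.) centered random vectors, finite variance is necessary and sufficient for the law of the iterated logarithm (LIL); see Strassen [20, 21]. In a Banach space, a variable $X$ that satisfies the central limit theorem satisfies the LIL exactly when $\|X\|^2/\log\log\|X\|$ is integrable (Heinkel [11]; Goodman, Kuelbs and Zinn [8]). Dudley and Philipp [6] carried this implication over to empirical processes. General characterizations are due to Ledoux and Talagrand [15] and Einmahl and Li [7] and, for triangular arrays of empirical processes, to Arcones [2].

For M-estimators, the univariate LIL was treated by Boos and Serfling [4]. He and Wang [10] obtained a multivariate version in the framework of Huber [13]. Writing $u$ for the oscillation of the score over a cube of radius $d$, they assumed $Eu\le cd$ and, in addition, either that $u$ is bounded or that $Eu^\alpha\le cd^\beta$ with $\alpha\ge\beta>2$. Empirical process methods go further; see Arcones [1]. In particular, the bracketing theorem of Ossiander [18], combined with [6], gives the LIL under Huber's original conditions $Eu\le cd$ and $Eu^2\le cd$. Nonasymptotic versions were given by Schreuder, Brunel and Dalalyan [19], and almost sure rates for VC classes with square integrable envelopes by Nguyen, Westerhout and Guo [16].

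Almost sure expansions of M-estimators, modeled on the Bahadur–Kiefer theorem for quantiles [14], appear in Carroll [5], He and Wang [10], Arcones and Mason [3] and, under convexity, Niemiro [17]. He and Shao [9] improved the remainder in [10] to an order that is sharp in the standard examples. They allow observations that are not identically distributed, but require a power bound on $Eu^2$ and further control of the large values of $u$.

This paper determines the moment condition that the LIL requires in Huber's framework. The envelope of the increments of the score must split into a Lipschitz part with an integrable constant and a part that satisfies the Banach space condition above. The scores need not form a Donsker class, and they may have infinite variance at every parameter value but the true one.

Given Huber's first-moment condition, our condition is necessary and sufficient for the almost sure linearization on which [10] rests. It is also necessary for the LIL in the following sense: every envelope of mean $O(d)$ that violates it carries a score with a strongly consistent root that violates the LIL. We further show that the restriction $\alpha\ge\beta>2$ in [10] can be replaced by $\alpha+\beta>2$ and by nothing weaker. For $1<\alpha\le2$, a range that includes Huber's conditions, and for a smooth expected score, the best general bound on the Bahadur remainder is given by an integral test.

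The theorems and their proofs are in §2. In §3 we apply them to estimators of multivariate regression and scatter with discontinuous weights and heavy-tailed covariates.

## 2. Main results

Let $x,x_1,x_2,\dots$ be i.i.d., and let $\psi(x,\theta)\in R^m$ be a score defined for $\theta$ in a set containing the cube $B=\{\theta\in R^m:|\theta-\theta_0|\le d_0\}$. Here $|\cdot|$ is the sup-norm. Put $\lambda(\theta)=E\psi(x,\theta)$ and

$$u(x,\theta,d)=\sup_{|\tau-\theta|\le d}|\psi(x,\tau)-\psi(x,\theta)|,\qquad W_n(\theta)=\sum_{i=1}^n[\psi(x_i,\theta)-\psi(x_i,\theta_0)-\lambda(\theta)].$$

Conditions on $u$ always refer to pairs with $d>0$ and $|\theta-\theta_0|+d\le d_0$. We write

$$\ell(t)=\log\log\max(t,e^e),\qquad b_n=\sqrt{n\ell(n)},\qquad a_n=b_n/n.$$

The estimator $\theta_n$ is an approximate root in the sense that

$$e_n:=\frac1n\sum_{i=1}^n\psi(x_i,\theta_n)=o(a_n)\quad\text{a.s.}\tag{2.1}$$

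We use the following conditions.

(A1) The functions $\psi(\cdot,\theta)$, $\theta\in B$, and $u(\cdot,\theta,d)$ are measurable and integrable.

(A2) $\lambda(\theta_0)=0$, $\lambda$ has a nonsingular derivative $\Lambda$ at $\theta_0$, and $|\lambda(\theta)|\ge c_0|\theta-\theta_0|$ on $B$ for some $c_0>0$.

(A3) At least one of the following holds.

- (i) $Eu(x,\theta,d)\le cd$ for some constant $c$.
- (ii) $\sup_{\theta\in B}|W_n(\theta)|/(\sqrt n+n|\theta-\theta_0|)\to0$ in probability. Also, there is a countable $B'\subset B$ such that each $\theta\in B$ is the limit of a sequence $\tau_j\in B'$ with $\psi(x,\tau_j)\to\psi(x,\theta)$ for all $x$.

(A4) Almost surely, $\theta_n\in B$ for all large $n$.

(E) There are functions $L,G\ge0$ with $EL(x)<\infty$ and $E[G^2(x)/\ell(G(x))]<\infty$ such that, for almost every $x$,

$$u(x,\theta_0,d)\le L(x)d+G(x),\qquad 0<d\le d_0.$$

Define the linear term and the remainder by

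$$T_n=-\sum_{i=1}^n\Lambda^{-1}\psi(x_i,\theta_0),\qquad R_n=\theta_n-\theta_0-T_n/n.$$

**Theorem 2.1.** *Assume* (A1)–(A4), (E) *and* (2.1). *If* $E|\psi(x,\theta_0)|^2<\infty$, *then* $R_n=o(a_n)$ *a.s. Moreover, almost surely the sequence*

$$\frac{\sqrt n(\theta_n-\theta_0)}{\sqrt{2\log\log n}}$$

*is bounded and has cluster set* $\{\Sigma^{1/2}v:v'v\le1\}$, *where* $\Sigma$ *is the covariance matrix of* $\Lambda^{-1}\psi(x,\theta_0)$. *If* $E|\psi(x,\theta_0)|^2=\infty$, *this sequence is almost surely unbounded.*

The hypotheses of [10, Theorem 2.1] imply (A1), (A2), (A3)(i) and (A4), and they give (E) with $L=0$ and $EG^2<\infty$. A score with an integrable Lipschitz constant satisfies (A3)(i), and it satisfies (E) with $G=0$.

The convergence in (A3)(ii) is the conclusion of Lemma 3 of Huber [13], the usual step toward asymptotic normality. It holds, for example, for Donsker classes that are $L_2$-continuous at $\theta_0$. However that step is verified, (E) turns it into an LIL.

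The next theorem shows that (E) is the weakest possible condition on the envelope.

**Theorem 2.2.** *Let* $y$ *be a random element, and let* $\bar u(y,d)\ge0$, $0<d\le1$, *be measurable in* $y$ *and nondecreasing in* $d$, *with* $E\bar u(y,d)\le cd$. *Suppose that* $\bar u$ *has no bound of the form in* (E). *Let* $x$ *consist of* $y$ *and two independent random signs. Then there is a real score on* $[-1,1]$, *with* $\theta_0=0$, *such that:*

(a) $\psi$ *is continuous in* $\theta$ *and satisfies* (A1), (A2) *and* (A3)(i);

(b) $|\psi(x,0)|=1$ *and* $u(x,0,d)\le d+\bar u(y,d)$;

(c) *almost surely, the largest root* $\theta_n$ *exists for large* $n$, *tends to* $0$, *and satisfies* $\limsup\theta_n/a_n=\infty$.

We do not claim that every individual score violating (E) violates the LIL.

Now consider the power-moment condition

(H) $Eu^\alpha(x,\theta,d)\le cd^\beta$, where $\alpha>1$ and $0<\beta\le\alpha$.

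**Corollary 2.1.** *If* $\alpha+\beta>2$, *Theorem* 2.1 *holds with* (H) *in place of both* (A3) *and* (E). *If* $\alpha+\beta\le2$, *there is a score on* $R^2$ *satisfying* (A1), (A2), (A3)(i) *and* (H), *with all moments finite at each* $\theta$, *whose unique root is strongly consistent and asymptotically normal but has* $\limsup|\theta_n-\theta_0|/a_n=\infty$ *a.s.*

The positive results come from a dichotomy for

$$Z_n=\sup_{\theta\in B}\frac{|W_n(\theta)|}{w_n(\theta)},\qquad w_n(\theta)=b_n+n|\theta-\theta_0|.$$

Up to constant factors, this is the supremum in [10, Lemma 2.1].

**Lemma 2.1.** *Assume* (A1) *and* (A2).

(a) *If* (A3) *and* (E) *hold, then* $Z_n\to0$ *a.s.*

(b) *If* (E) *fails, then* $\limsup Z_n=\infty$ *a.s.*

(c) *If* (H) *holds with* $\alpha+\beta>2$, *then* $Z_n\to0$ *a.s.*

Under (H), the size of the remainder is governed by

$$\gamma=\frac{\alpha+\beta-2}{\max\{2\alpha,\,4(\alpha-1)\}}.$$

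Below, $h_n$ denotes a positive nondecreasing sequence.

**Theorem 2.3.** *Assume* (A1), (A2), (A4) *and* (H) *with* $\alpha+\beta>2$. *Suppose also that* $E|\psi(x,\theta_0)|^2<\infty$, *that* $e_n=o(n^{-1/2})$ *a.s., and that*

$$\lambda(\theta)=\Lambda(\theta-\theta_0)+O(|\theta-\theta_0|^2).\tag{2.2}$$

(a) *If* $\alpha\le2$ *and* $\sum_n 1/(nh_n^\alpha)<\infty$, *then*

$$R_n=\Lambda^{-1}e_n+o(n^{-1/2-\gamma}h_n)\quad a.s.$$

(b) *If* $\alpha>2$ *and* (A3)(i) *holds, then*

$$R_n=\Lambda^{-1}e_n+O\big((n^{-1}\log\log n)^{1/2+\gamma}\big)\quad a.s.$$

**Theorem 2.4.** *Let* $\alpha>1$, $0<\beta\le\alpha$ *and* $\alpha+\beta\ge2$. *In each case below there is a score on* $R^2$ *with the stated property that satisfies* (A1), (A3)(i) *and* (H) *with* $d_0=1$, *has* $\lambda(\theta)=-\theta$, *has all moments finite at each* $\theta$, *and has a unique root* $\theta_n$, *which is strongly consistent.*

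(a) *If* $\alpha\le2$ *and* $\sum_n1/(nh_n^\alpha)=\infty$, *then* $\limsup n^{1/2+\gamma}|R_n|/h_n=\infty$ *a.s., although* $\sqrt n\,\theta_n$ *is asymptotically standard normal.*

(b) *If* $\alpha>2$, *then* $\limsup(n/\log\log n)^{1/2+\gamma}|R_n|>0$ *a.s.*

Huber's conditions correspond to $\alpha=2$ and $\beta=1$. Under them and (2.2), strongly consistent exact roots satisfy

$$R_n=o\big(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/2+\epsilon}\big)\quad\text{a.s.}$$

for every $\epsilon>0$, and this can fail for $\epsilon=0$. Thus these conditions do not imply Kiefer's rate.

For $\alpha\ge\beta>2$, the exponent in [10] was any number below $(\beta-2)/(2(\alpha+m+1))$. The upper bound in Theorem 2.3(b) is of the kind already obtained by He and Shao [9]. We include its short proof so that the upper and lower bounds match for all $\alpha>1$.

The remainder of this section contains the proofs. The division of the parameter set into cubes follows [13] and [10]. Truncation controlled by a series of third moments is a standard device for the LIL; see [7].

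Write $S_n(f)=\sum_{i\le n}[f(x_i)-Ef(x)]$. We use two known inequalities for a countable class $\mathcal F$ of measurable functions with envelope $F$.

**Bracketing Inequality** ([22, Theorems 2.14.2 and 2.14.5]). *If* $EF^2\le\sigma^2$ *and* $N_{[\,]}(\epsilon)$ *is the number of brackets of* $L_2$-*size* $\epsilon$ *needed to cover* $\mathcal F$, *then*

$$\Big(E\sup_{\mathcal F}|S_n(f)|^2\Big)^{1/2}\le C\sqrt n\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon .$$

**Fuk–Nagaev Inequality** ([7, Theorem 4 of the arXiv version], applied to finite subclasses). *If* $p>2$, $EF^p<\infty$ *and* $v\ge n\sup_{\mathcal F}Ef^2$, *then for* $t>0$,

$$P\Big\{\max_{\nu\le n}\sup_{\mathcal F}|S_\nu(f)|>2E\sup_{\mathcal F}|S_n(f)|+t\Big\}\le e^{-t^2/(3v)}+C_p\,nt^{-p}EF^p .$$

*Preliminaries.* Take $\theta_0=0$, and let $C$ denote constants that do not depend on $n$. Put $\Delta(x,\theta)=\psi(x,\theta)-\psi(x,0)$, with coordinates $\Delta_s$, and $U(x,r)=u(x,0,r)$. By (A1) and (A2), $|\lambda(\theta)|\le C|\theta|$ on $B$. Note that $a_n$ decreases and $b_n/\sqrt n$ is nondecreasing.

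Let $N=N(x)$ be the least integer $n\ge1$ such that $U(x,d)\le b_n+nd$ for all $d\le d_0$. It is measurable because $U$ is monotone in $d$. Since $b_n^2/\ell(b_n)\sim n$,

$$\text{(E) holds if and only if } EN<\infty.$$

Indeed, (E) gives $N\le C(1+L+G^2/\ell(G))$, and conversely one may take $L=N$ and $G=b_N$. When $EN<\infty$, Fubini's theorem gives

$$\sum_kq_k<\infty,\qquad\text{where } q_k=2^{-k/2}E[N^{3/2};\,N\le2^k].\tag{2.3}$$

When $EN=\infty$, the Borel–Cantelli lemma gives $N(x_n)>K^2n$ infinitely often, for every integer $K$. Hence, almost surely, for infinitely many $n$,

$$U(x_n,d)>K(b_n+nd)\quad\text{for some } d\le d_0.\tag{2.4}$$

For $r\le d_0$ and $l\ge0$, divide $\{|\theta|\le r\}$ into $2^{lm}$ congruent cubes. Let $\mathcal F_l(r)$ consist of the functions $\Delta_s(\cdot,\zeta)\pm u(\cdot,\zeta,2^{-l}r)$, where $s\le m$ and $\zeta$ runs over the centers of the cubes. These functions are bounded in absolute value by $3U(\cdot,r)$. Each $\Delta_s(\cdot,\theta)$ with $|\theta|\le r$ lies between the two functions attached to its cube. Therefore

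$$\sup_{|\theta|\le r}|W_n(\theta)|\le\max_{f\in\mathcal F_l(r)}|S_n(f)|+2n\max_\zeta Eu(x,\zeta,2^{-l}r).\tag{2.5}$$

In particular, (A3)(i) and the strong law imply

$$\sup_{\theta\in B}|W_n(\theta)|=o(n)\quad\text{a.s.}\tag{2.6}$$

For large $n=2^k$, let $\mathcal R_n$ be the set of radii $2^{-i}d_0$, $i\ge0$, that are at least $a_n$. There are $O(k)$ of them. For each $\theta\in B$ some $r\in\mathcal R_n$ satisfies $|\theta|\le r\le2\max(|\theta|,a_n)$. Also $w_\nu\ge w_n/2$ for $n/2<\nu\le n$. Thus, for these $\nu$,

$$Z_\nu\le4\max_{r\in\mathcal R_n}\frac1{nr}\sup_{|\theta|\le r}|W_\nu(\theta)|.\tag{2.7}$$

Finally, set

$$\mathcal F(r)=\bigcup_{l\ge0}\mathcal F_l(r),\qquad M_n(r)=\max_{\nu\le n}\sup_{f\in\mathcal F(r)}|S_\nu(f)|.$$

Under (H), letting $l\to\infty$ in (2.5) shows that $|W_\nu(\theta)|\le M_n(r)$ whenever $\nu\le n$ and $|\theta|\le r$.

**Lemma 2.2.** *Under* (A1) *and* (H) *with* $\alpha\le2$,

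$$P\{M_n(r)>t\}\le Cnr^\beta t^{-\alpha}\qquad(n\ge1,\ t>0,\ 0<r\le d_0).$$

*Proof.* We may assume that $cnr^\beta t^{-\alpha}\le1/6$. Let $A=\{x:U(x,r)\le t\}$. The probability that some $x_i$, $i\le n$, lies outside $A$ is at most $cnr^\beta t^{-\alpha}$. For $f\in\mathcal F(r)$,

$$nE|f1_{A^c}|\le3cnr^\beta t^{1-\alpha}\le t/2 .$$

It therefore suffices to bound the probability that $\max_{\nu\le n}\sup_f|S_\nu(f1_A)|>t/2$.

Fix $l$. Every function of level at least $l$ lies in one of the brackets $\Delta_s(\cdot,\zeta)\pm3u(\cdot,\zeta,2^{-l}r)$, with $\zeta$ a center of level $l$. There are at most $2m2^{lm}$ functions of lower level. On $A$ we have $u\le2t$, and so $u^2\le(2t)^{2-\alpha}u^\alpha$.

Thus the class $\{f1_A\}$ is covered by $3m2^{lm}$ brackets of $L_2$-size at most $\sigma2^{-l\beta/2}$, where $\sigma^2=72ct^{2-\alpha}r^\beta$. Its envelope has $L_2$-norm at most $\sigma$. The bracketing inequality gives $E\sup_f|S_n(f1_A)|^2\le Cn\sigma^2$, and Doob's inequality completes the proof. ∎

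*Proof of Lemma* 2.1(a) *under* (A3)(i). Let $n=2^k$. The last term of (2.5) contributes at most $8c2^{-l}$ to (2.7). So it suffices to prove, for each fixed $l$, that

$$\max_{r\in\mathcal R_n}\ \max_{f\in\mathcal F_l(r)}\ \max_{\nu\le n}|S_\nu(g)|\to0\quad\text{a.s.},\qquad\text{where } g=\frac f{nr}.\tag{2.8}$$

We have $nE|g|\le3c$ and $|g|\le3(N+b_N/r)/n$. Write $g=g_1+g_2+g_3$, where

$$g_1=g1\{N\le n,\ Nr\le b_N\},\quad g_2=(g-g_1)1\{N\le\sqrt n\},\quad g_3=(g-g_1)1\{N>\sqrt n\}.$$

For the first part,

$$|g_1|\le6(a_n/r)\sqrt{N/n}\;1\{N\le n\}\le6,\qquad nE|g_1|^3\le216(a_n/r)^3q_k.$$

The Cauchy–Schwarz inequality gives $(nEg_1^2)^2\le(nE|g_1|)(nE|g_1|^3)$. Hence

$$ES_n(g_1)^4\le16nEg_1^4+3(nEg_1^2)^2\le C(a_n/r)^3q_k.$$

Now $\sum_{r\in\mathcal R_n}(a_n/r)^3\le2$, and the number of functions in $\mathcal F_l(r)$ is bounded. Doob's inequality, (2.3) and the Borel–Cantelli lemma prove (2.8) for $g_1$.

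If $N>n$, then $b_N/N=a_N\le a_n\le r$. Thus $b_N/r\le N$ everywhere off the set defining $g_1$, and $|g-g_1|\le6N/n$. It follows that $nEg_2^2\le18cn^{-1/2}$. Since $\sum_k k2^{-k/2}<\infty$, Kolmogorov's inequality proves (2.8) for $g_2$.

Lastly, uniformly in $r$, $f$ and $\nu$,

$$|S_\nu(g_3)|\le\frac6n\sum_{i\le n}N(x_i)1\{N(x_i)>\sqrt n\}+6E[N;\,N>\sqrt n].$$

This tends to zero a.s., by the strong law applied with a fixed large threshold in place of $\sqrt n$. ∎

*Proof of Lemma* 2.1(a) *under* (A3)(ii). By dominated convergence, the supremum defining $Z_n$ may be taken over $B'$. For $n=2^k$ let

$$\mathcal G_n=\{\Delta_s(\cdot,\theta)1\{N\le n\}/w_n(\theta):\ \theta\in B',\ s\le m\}.$$

This class has envelope $F=\sqrt{N/n}\,1\{N\le n\}$, with $nEF^2\le EN$ and $nEF^3=q_k$.

Almost surely, $\max_{i\le n}N(x_i)\le n$ for large $n$. Also $|\Delta|\le(N/n)w_n$ when $N>n$. Hence, for large $k$ and all $\nu\le n$, each coordinate of $W_\nu(\theta)/w_n(\theta)$ differs from the corresponding $S_\nu(f)$ by at most $E[N;N>n]$, which tends to zero. It remains to show that $\max_{\nu\le n}\sup_{\mathcal G_n}|S_\nu(f)|\to0$ a.s.

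By (A3)(ii), $Y_n=\sup_{\mathcal G_n}|S_n(f)|$ tends to zero in probability. The Efron–Stein inequality gives $\operatorname{Var}Y_n\le2nEF^2\le2EN$. Together these facts show that $Y_n$ is bounded in $L_2$. Therefore $EY_n\to0$.

Next we bound the variances. We claim that, as $\nu\to\infty$,

$$\sup_{\theta\in B}\ \nu E\min\Big\{\frac{|\Delta(x,\theta)|^2}{(\sqrt\nu+\nu|\theta|)^2},\,1\Big\}\to0.\tag{2.9}$$

For any sequence $\tau_\nu\in B$ and any $s$, the variables

$$\xi_{\nu i}=\frac{\Delta_s(x_i,\tau_\nu)-\lambda_s(\tau_\nu)}{\sqrt\nu+\nu|\tau_\nu|},\qquad i\le\nu,$$

form an infinitesimal array with i.i.d. rows, and the row sums tend to zero in probability. The classical degenerate convergence criterion gives $\nu E\min(\xi_{\nu1}^2,1)\to0$. The centering changes each variable by at most $C/\nu$, so (2.9) follows.

Write $\ell=\ell(n)$. For $1/\ell\le t\le1$ and $\nu=\lfloor tn\rfloor$ we have $\sqrt\nu+\nu|\theta|\le tw_n(\theta)$. Thus (2.9) gives, uniformly in $f\in\mathcal G_n$ and in these $t$,

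$$nE\min(f^2,\ell^{-2})=o(1/\ell),\qquad nP\{|f|>t\}\le C/t .$$

Markov's inequality also gives $nP\{|f|>t\}\le q_k/t^3$. Consequently

$$n\sup_{\mathcal G_n}Ef^2\le o(1/\ell)+2\int_{1/\ell}^1\min(C,q_kt^{-2})\,dt\le o(1/\log k)+C\sqrt{q_k}.$$

Apply the Fuk–Nagaev inequality with $p=3$. For each $\epsilon>0$ and all large $k$,

$$P\Big\{\max_{\nu\le n}\sup_{\mathcal G_n}|S_\nu(f)|>2\epsilon\Big\}\le k^{-2}+e^{-\epsilon^2/(C\sqrt{q_k})}+C\epsilon^{-3}q_k\le k^{-2}+C_\epsilon q_k .$$

This is summable by (2.3). ∎

*Proof of Lemma* 2.1(b) *and* (c). Whenever (2.4) holds, there is a $\theta\in B$ with $|\Delta(x_n,\theta)|>Kw_n(\theta)$. Now $W_n(\theta)-W_{n-1}(\theta)=\Delta(x_n,\theta)-\lambda(\theta)$, and $\lambda$ is bounded on $B$. So $Z_n+Z_{n-1}\ge K-o(1)$ infinitely often. As $K$ is arbitrary, (b) follows.

For (c), if $\alpha>2$ we use Jensen's inequality to replace $(\alpha,\beta)$ by $(2,2\beta/\alpha)$. So assume $\alpha\le2$. For $r\in\mathcal R_n$, Lemma 2.2 gives

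$$P\{M_n(r)>\epsilon nr\}\le C_\epsilon n^{1-\alpha}r^{\beta-\alpha}\le C_\epsilon n^{1-(\alpha+\beta)/2}.$$

The sum over $r\in\mathcal R_n$ and $n=2^k$ is finite, and (2.7) completes the proof. ∎

*Proof of Theorem* 2.1 *and of the first part of Corollary* 2.1. In both cases $Z_n\to0$ a.s. When $\theta_n\in B$,

$$\lambda(\theta_n)=\Lambda T_n/n+e_n-W_n(\theta_n)/n,\tag{2.10}$$

and $|W_n(\theta_n)|/n\le Z_n(a_n+|\theta_n|)$. By (A2) and the strong law, $\theta_n=O(a_n+|T_n|/n)\to0$. Substituting $\lambda(\theta_n)=\Lambda\theta_n+o(|\theta_n|)$ in (2.10), we obtain

$$R_n=o(a_n+|T_n|/n)\quad\text{a.s.}$$

All the assertions now follow from the LIL for $T_n$ and its converse [20, 21]. ∎

*Proof of Theorem* 2.2. After discarding a null set, $\bar u(y,\cdot)$ is finite and $\bar u(y,0+)=0$. Define $V(y,\theta)=0$ for $\theta\le0$ and $V(y,2^{-i})=\bar u(y,2^{-i-1})$ for $i\ge0$, and interpolate linearly. Then $V(y,\cdot)$ is continuous and nondecreasing, its expectation is Lipschitz with constant $c$, and

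$$\bar u(y,d/4)\le V(y,d)\le\bar u(y,d),\qquad0<d\le1.$$

With $\xi$ and $\eta$ the two random signs, put

$$\psi(x,\theta)=\xi-\theta+\eta V(y,\theta).$$

Then $\lambda(\theta)=-\theta$ and $u(x,\theta,d)\le d+V(y,\theta+d)-V(y,\theta-d)$, which gives (a) and (b). By (2.6), the average score converges to $-\theta$ uniformly. Hence roots exist for large $n$, and all of them tend to $0$.

Fix an integer $K\ge4$. The argument for (2.4) applies to $\bar u$. So, almost surely, for infinitely many $n$ there is a $d'\le1$ with $\bar u(y_n,d')>2Kn(a_n+d')$. Set $d=K(a_n+d')$. Since $\bar u(y_n,1)=o(n)$ a.s., we have $d\le1$ for all large such $n$. Moreover $d\ge Ka_n$ and $V(y_n,d)\ge\bar u(y_n,d')>2nd$.

Condition on all the $y_i$. By symmetry, with probability at least $1/4$ we have both $\eta_n=1$ and

$$\sum_{i\le n}\xi_i+\sum_{i<n}\eta_iV(y_i,d)\ge0 .$$

In that case $\sum_{i\le n}\psi(x_i,d)>0$. By Fatou's lemma, with probability at least $1/4$ the average score is positive somewhere on $[Ka_n,1]$ for infinitely many $n$. The Hewitt–Savage law raises this probability to one. The average score is eventually negative at $1$, so $\theta_n\ge Ka_n$ infinitely often. As $K$ is arbitrary, (c) follows. ∎

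*Proof of Theorem* 2.3. Let $n=2^k$ and $n/2<\nu\le n$. By the first part of Corollary 2.1, there is a constant $K$ such that, almost surely, $|\theta_\nu|\le Ka_n$ for large $k$. By (2.2) and (2.10),

$$R_\nu=\Lambda^{-1}e_\nu-\Lambda^{-1}W_\nu(\theta_\nu)/\nu+O(a_\nu^2).\tag{2.11}$$

(a) Write $h=h_{n/2}$. Monotonicity and the series condition give $\sum_kh^{-\alpha}<\infty$ and $h^{-\alpha}=O(1/k)$. Since $\gamma\le1/2$, the last term of (2.11) is negligible. Fix $\epsilon>0$ and put $t=\epsilon n^{1/2-\gamma}h$. Then $t\to\infty$ and

$$n^{1-\beta/2}t^{-\alpha}=(\epsilon h)^{-\alpha}.$$

It suffices to show that $|W_\nu(\theta_\nu)|\le8t$ for large $k$. Using the radius $Ka_n$ would lose a power of $\log\log n$, so we work with a random radius.

Lemma 2.2 and the Borel–Cantelli lemma give $M_n(Ka_n)=o(\sqrt n)$ a.s. Hence $R_\nu=o(\nu^{-1/2})$ by (2.11). Put $D=\max_{i\le n}|T_i|$ and $r_j=2^jn^{-1/2}$. Let $J$ be the least $j\ge0$ with $r_j\ge2D/n+n^{-1/2}$. After enlarging $K$, almost surely for large $k$,

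$$|\theta_\nu|\le r_J\le Ka_n\le d_0,\qquad\max_{i\le n}|T_i-T_{i-1}|\le\sqrt n .\tag{2.12}$$

We first exclude a single large observation. Define $D_i$ as $D$ with the $i$th summand replaced by zero. Let $J_i$ be the least $j\ge0$ with $r_j\ge2D_i/n+3n^{-1/2}$. Then $J_i$ is independent of $x_i$, and $J\le J_i$ when (2.12) holds. Doob's inequality and $\beta\le2$ give $Er_{J_i}^\beta\le Cn^{-\beta/2}$. Therefore

$$\sum_{i\le n}P\{U(x_i,\min(r_{J_i},d_0))>t\}\le Cn^{1-\beta/2}t^{-\alpha}=C(\epsilon h)^{-\alpha}.$$

This is summable in $k$. So, almost surely, $\max_{i\le n}U(x_i,r_J)\le t$ for large $k$.

Next we use the stopping argument of Hoffmann-Jørgensen [12]. Fix $j$ with $r_j\le Ka_n$, and take $k$ so large that $EU(x,d_0)\le t$. If $\max_{i\le n}U(x_i,r_j)\le t$, each step of the random walk $(S_i(f))_{f\in\mathcal F(r_j)}$ has sup-norm at most $6t$. When the norm of the walk first exceeds $t$, it is thus at most $7t$. To exceed $8t$, the walk must then move by more than $t$ again. By independence and Lemma 2.2,

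$$P\Big\{M_n(r_j)>8t,\ \max_{i\le n}U(x_i,r_j)\le t\Big\}\le P\{M_n(r_j)>t\}^2\le C_\epsilon4^{j\beta}k^{-2}.$$

The sum over $j$ with $2^j\le K\sqrt{\ell(n)}$ is $O(k^{-2}(\log k)^\beta)$, which is summable. Hence $M_n(r_J)\le8t$ for large $k$, and (a) follows from (2.12).

(b) Hölder's inequality gives

$$Eu^2\le(Eu)^{(\alpha-2)/(\alpha-1)}(Eu^\alpha)^{1/(\alpha-1)}\le Cd^{4\gamma}.$$

Let $r=Ka_n$. Integrating the bound of Lemma 2.2 for the pair $(2,4\gamma)$, we get $EM_n(r)\le C\sqrt n\,r^{2\gamma}$. Apply the Fuk–Nagaev inequality to $\mathcal F(r)$ with $p=\alpha$, $v=Cnr^{4\gamma}$ and $t=K'b_nr^{2\gamma}$.

The exponential term is summable in $k$ if $K'$ is large. The other term is at most a constant times $n^{-\gamma(\alpha-2)}$ times a power of $\ell(n)$, so it too is summable. Thus $M_n(r)/n=O(a_n^{1+2\gamma})$ a.s. Since $\gamma\le1/2$, (2.11) proves (b). ∎

*Proof of Theorem* 2.4 *and of the second part of Corollary* 2.1. Let $x=(\xi,\xi',\eta_1,\eta_2,\dots)$ have independent coordinates. Here $\xi$ and $\xi'$ are standard normal, and $\eta_j$ is symmetric on $\{0,\pm1\}$ with $P\{\eta_j\ne0\}=p_j$. Let $\phi$ vanish outside $(1,4)$, equal $1$ on $[2,3]$, and be linear on $[1,2]$ and $[3,4]$. With $r_j=10^{-j}$ and $\theta=(s,t)$, set

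$$g(x,s)=\sum_{j\ge1}\eta_jH_j\phi(s/r_j),\qquad\psi(x,\theta)=(\xi-s,\ \xi'-t+g(x,s)).$$

The terms of $g$ have disjoint supports. So all moments of $\psi(x,\theta)$ are finite, and $\lambda(\theta)=-\theta$. We shall choose $p_j$ and $H_j>0$ so that

$$p_jH_j\le r_j,\qquad p_jH_j^\alpha=r_j^\beta.\tag{2.13}$$

These relations imply (A3)(i) and (H). To see this, let $(q,\kappa)$ be $(1,1)$ or $(\alpha,\beta)$, and put

$$\omega_j=\sup_{|s'-s|\le d}|\phi(s'/r_j)-\phi(s/r_j)|\le\min(1,d/r_j).$$

Then $u\le d+2\sup_j|\eta_j|H_j\omega_j$, and so $Eu^q\le C(d^q+\sum_jr_j^\kappa\omega_j^q)$. The terms with $r_j\le d$ sum to at most $Cd^\kappa$. At most two terms with $r_j>d$ are nonzero, and each is at most $d^\kappa$.

The estimating equation has a unique root. Its first coordinate is the sample mean $\bar\xi_n$, and

$$R_n=\Big(0,\ \frac1n\sum_{i\le n}g(x_i,\bar\xi_n)\Big).$$

The root is strongly consistent by (2.6). Write $\eta_{ij}$ for the coordinate $\eta_j$ of $x_i$. For integers $n_j$ to be chosen, let $A_j=\{2r_j\le\bar\xi_{n_j}\le3r_j\}$ and $Q_j=\sum_{i\le n_j}\eta_{ij}$. Then

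$$|R_{n_j}|=H_j|Q_j|/n_j\quad\text{on } A_j.\tag{2.14}$$

(a) Take $n_j=r_j^{-2}$. By monotonicity $\sum_jh_{n_j}^{-\alpha}=\infty$. So there are $k_j\ge1$ with $k_j/h_{n_j}\to\infty$ and $\sum_jk_j^{-\alpha}=\infty$. The choices

$$p_j=n_j^{-1}k_j^{-\alpha},\qquad H_j=n_j^{1/2-\gamma}k_j$$

satisfy (2.13). The events $\{Q_j\ne0\}$ are independent, with probability at least $n_jp_j(1-p_j)^{n_j-1}\ge k_j^{-\alpha}/e$. Hence infinitely many of them occur.

The events $A_j$ are independent of all the $\eta_{ij}$ and have a common positive probability. By Fatou's lemma and the Hewitt–Savage law, $A_j\cap\{Q_j\ne0\}$ occurs infinitely often a.s. On this event (2.14) gives $|R_{n_j}|\ge n_j^{-1/2-\gamma}k_j$, which proves the lower bound.

For asymptotic normality, condition on the $\xi_i$. We have $R_n=0$ unless $\bar\xi_n\in(r_j,4r_j)$ for some $j$. In that case the conditional probability of $R_n\ne0$ is at most $np_j\le n\bar\xi_n^2k_j^{-\alpha}$. Now $n\bar\xi_n^2$ is bounded in probability, $\bar\xi_n\to0$ and $k_j\to\infty$. So $P\{R_n\ne0\}\to0$, and $\sqrt n\,\theta_n$ is asymptotically standard normal.

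If $\alpha+\beta\le2$, apply this construction to the pair $(\alpha,2-\alpha)$ with $h_n=\sqrt{\ell(n)}$. Then $\gamma=0$, and (H) holds for $(\alpha,\beta)$ because $d\le1$. We obtain $\limsup|R_n|/a_n=\infty$, while $T_n/n=O(a_n)$. This completes the proof of Corollary 2.1.

(b) Take

$$p_j=r_j^{(\alpha-\beta)/(\alpha-1)},\qquad H_j=r_j^{(\beta-1)/(\alpha-1)},\qquad n_j=\lceil r_j^{-2}(\log j)/100\rceil\quad(j\ge2\text{ for }n_j).$$

Then (2.13) holds, $p_jH_j^2=r_j^{4\gamma}$ and $a_{n_j}\sim10r_j$. Also $n_jp_j\ge r_j^{-4\gamma}$ for large $j$. By the Berry–Esseen theorem, the event $B_j=\{Q_j\ge\frac12\sqrt{n_jp_j\log j}\}$ has probability at least $j^{-1/4}$ for large $j$.

Let $\mathcal A_j$ be the $\sigma$-field generated by $\xi_i$, $i\le n_j$, and by all $\eta_{il}$ with $l\le j$. We have $n_{j-1}/n_j\to1/100$ and $n_jr_j\sim0.1\sqrt{n_j\log j}$. The LIL gives $|\sum_{i\le n_{j-1}}\xi_i|\le0.15\sqrt{n_j\log j}$ for large $j$, almost surely.

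Given $\mathcal A_{j-1}$, the event $A_j$ therefore eventually requires a standard normal variable to fall in an interval of length at least $1$ contained in $[-\frac12\sqrt{\log j},\frac12\sqrt{\log j}]$. This has probability at least $j^{-1/4}$ for large $j$. Since $B_j$ is independent of $\mathcal A_{j-1}$ and the $\xi_i$ together, $P(A_j\cap B_j\mid\mathcal A_{j-1})\ge j^{-1/2}$ eventually. By Lévy's conditional Borel–Cantelli lemma, $A_j\cap B_j$ occurs infinitely often. On this event (2.14) gives

$$|R_{n_j}|\ge\tfrac12r_j^{2\gamma}\sqrt{(\log j)/n_j}\ge C^{-1}a_{n_j}^{1+2\gamma}.\qquad∎$$

## 3. Applications to M-estimators of multivariate regression and scatter

Let $x=(y,z)$, with response $y\in R^p$ and covariate $z\in R^k$. The parameter is $\theta=(A,S)$, where $A$ is a $p\times k$ matrix and $S$ is symmetric and positive definite. With $r=y-Az$ and $t=(r'S^{-1}r)^{1/2}$, consider the score

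$$\psi(x,\theta)=\big(v_1(t)\,rz',\ \ v_2(t)\,rr'-v_3(t)S\big).\tag{3.1}$$

For $z\equiv1$ this is the location-scatter score of [10, §3]. We keep the growth conditions used there, but allow the weights to jump.

(V1) Each $v_i$ is the sum of a locally Lipschitz function on $[0,\infty)$ and a finite linear combination of indicators of intervals $[0,c]$ or $[0,c)$, with $c>0$.

(V2) The functions $v_1(t)$, $tv_2(t)$ and $v_3(t)$ are bounded. So are $t^2v_1'(t)$, $t^3v_2'(t)$ and $tv_3'(t)$, where they exist.

(V3) If a jump is present, the conditional density of $y$ given $z$ exists and is bounded by a constant.

**Theorem 3.1.** *Assume* (V1)–(V3) *and* $E|z|^2<\infty$. *Suppose that the score* (3.1) *has mean zero and finite variance at* $\theta_0$, *and that* $\lambda$ *has a nonsingular derivative there. Then every strongly consistent sequence satisfying* (2.1) *obeys the LIL of Theorem* 2.1.

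*Suppose in addition that* $E|z|^q<\infty$ *for some* $2<q\le4$, *that* (2.2) *holds, and that* $e_n=O(n^{-1+1/q})$ *a.s. Then, for every* $\epsilon>0$,

$$R_n=o\big(n^{-1+1/q}(\log n)^{2/q+\epsilon}\big)\quad a.s.$$

*Proof.* Choose $d_0\le1$ so small that (A2) holds and the eigenvalues of $S$ are bounded away from zero on $B$. Then $|r|$ and $t$ are comparable, $|\partial t/\partial r|\le C$ and $|\partial t/\partial S|\le Ct$. By (V2), the maps $v_1(t)r$, $v_2(t)rr'$ and $v_3(t)S$, formed with the locally Lipschitz parts of the weights, are Lipschitz in $(r,S)$.

Put $\zeta=1+|z|$. Moving $\theta$ by at most $d$ moves $(r,S)$ by at most $C\zeta d$. These parts of the score therefore contribute at most $C\zeta^2d$ to $u$.

Now consider a jump at $c$. On $\{t\le c\}$, each of $r$, $rr'$ and $S$ agrees with a bounded Lipschitz function of $(r,S)$. The indicator can change within distance $d$ of $\theta$ only if $t=c$ at some intermediate parameter value. This forces $|t-c|\le C\zeta d$ at $\theta$. Let $I$ be the indicator that this inequality holds for one of the jump points. By (V3),

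$$u(x,\theta,d)\le C\zeta^2d+C\zeta I,\qquad E(I\mid z)\le C\zeta d.$$

The function $u$ is measurable for the completed law, since the score is Borel. Thus (A1) and (A3)(i) hold, and (E) holds with $L=C\zeta^2$ and $G=C\zeta$. Consistency gives (A4), and Theorem 2.1 applies.

For $\alpha=q/2$, the same bounds give

$$Eu^\alpha\le Cd^\alpha E\zeta^{2\alpha}+Cd\,E\zeta^{\alpha+1}\le Cd.$$

So (H) holds with $\beta=1$, and $\gamma=1/2-1/q$. The last assertion is Theorem 2.3(a) with $h_n=(\log(n+1))^{2/q+\epsilon}$. ∎

*Remark.* Suppose that $v_1$ has a jump and is bounded below by a positive constant, as when large residuals are given a reduced but fixed weight. Then the score is discontinuous, and

$$u(x,\theta_0,d)\ge C^{-1}|z|^2d-|\psi(x,\theta_0)|.$$

Any theorem that requires a square integrable envelope therefore needs four moments of the covariate in this example. Theorem 3.1 gives the LIL with two.
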